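\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Pe}{\mathbb P_{\mathrm{exit}}}

\title{A Short Proof of Xue's Barrier Theorem for\\ Continuous-Time Finite-Horizon Safety Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic differential equation with locally Lipschitz coefficients, a bounded open safe set, and a compact set of initial states inside it. Xue recently showed that four inequalities on a barrier function certify an upper bound on the probability of exit by a finite time, and that a polynomial satisfies them strictly whenever the bound holds strictly at every initial state. That proof uses parabolic Schauder theory, and assumes uniform ellipticity and a $C^{2+\gamma}$ boundary. We give a short proof that needs neither assumption and solves no partial differential equation. The barrier is obtained by mollifying one explicit infimum. It is checked with the Markov property, It\^o's formula and Gronwall's inequality, and made polynomial with the one-variable Weierstrass theorem.
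\end{abstract}

\section{Introduction}

A basic safety question about a system driven by noise is whether its probability of leaving a safe region during a given period stays below a tolerance. For stochastic differential equations (SDEs), barrier certificates answer this question through pointwise inequalities on an auxiliary function \cite{kushner,prajna}. It\^o's formula shows that such inequalities imply safety. The harder question is whether a safe system has a certificate, and in particular a polynomial one, which sum-of-squares (SOS) programming can search for.

Xue \cite[Theorem~1]{xue} proved that it does when the tolerance is met strictly, for a uniformly elliptic SDE with locally Lipschitz coefficients on a bounded open set with $C^{2+\gamma}$ boundary. The certificate there is a perturbation of the exit probability. Most of the proof goes into showing that this probability is a classical solution of a parabolic problem, with second derivatives continuous up to the lateral boundary at positive times.

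A certificate only has to satisfy inequalities, so this regularity can be avoided. Let $p_r(y,t)$ be the probability that the solution started at $y$ comes within distance $r$ of the unsafe set by time $t$. We work with
\[
w_h(x,t)=\inf_{y\in\R^n,\ r>0}\Bigl\{p_r(y,t)+\frac{2e^{ct}}{r^2}\bigl(\|x-y\|^2+h^2\bigr)\Bigr\},
\]
where $c$ depends only on a Lipschitz constant of the coefficients. Run the SDE from $x$ and from $y$ with the same noise, and let the remaining time $t$ count down. The first term does not increase in mean, by the Markov property. The second does not increase in mean, by Gronwall's inequality, and the term $h^2$ keeps this true when one trajectory is translated by a vector of length at most $h$. Thus all small translates of $w_h$ are nonincreasing in mean along the SDE. A mollification of $w_h$ is an average of such translates, so it is a smooth supersolution.

The contributions are the following.
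\begin{enumerate}
\item We prove both directions of \cite[Theorem~1]{xue}, with polynomial certificates and strict inequalities, from the basic theory of Lipschitz SDEs. No existence, regularity or comparison theorem for PDEs is used, and no duality theorem.
\item The proof applies to every bounded open safe set and all locally Lipschitz coefficients, degenerate or not. For polynomial coefficients and basic semialgebraic sets, completeness of the SOS hierarchy of \cite{xue} under strict safety therefore also holds without ellipticity or boundary smoothness.
\end{enumerate}

\subsection*{Related Work}

Converse results of this kind have been reached in two ways. The first uses classical solutions of PDEs. It appears in \cite{hjv} for functionals of the exit location, in \cite{xuera} for infinite-horizon reach-avoid problems, and in \cite{xue} for the present problem. The proof in \cite{xue} combines an exponential martingale bound, parabolic existence theory, interior and boundary Schauder estimates, local boundary barriers, the maximum principle, a H\"older extension theorem and Nachbin's density theorem. None of these is needed below.

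The second way uses occupation measures. Miller, Tacchi, Henrion and Sznaier \cite{miller} showed that time-dependent barriers, and their SOS versions for polynomial data, give nonconservative bounds on finite-horizon unsafe probabilities. They assume compactness and abstract conditions on the generator, but not ellipticity, so a converse without ellipticity is not in itself new. Their argument needs infinite-dimensional strong duality, and a theorem representing measure solutions by stopped processes, of the kind proved in \cite{cho}. Our construction needs neither. The recent complete certificates of \cite{kordabad} address a different problem, namely almost-sure temporal specifications, through derived discrete-time processes.

The methods used here have well-known origins. Making a supersolution stable under small translations and then mollifying it is Krylov's idea of shaking the coefficients \cite{krylov}; see \cite{bouchard} for an extension, and \cite{fleming} for earlier approximation of value functions by smooth subsolutions. In Krylov's method the stable supersolution is the value function of an auxiliary control problem, which is analyzed by dynamic programming or viscosity theory. Quadratic inf-convolution is a standard regularization \cite{lasry}, also for linear degenerate equations \cite{ishii}. Our simplification is that a single time-weighted inf-convolution, minimized over the margin $r$ as well, replaces the control problem and gives the boundary values at the same time. The sufficiency proof is the usual supermartingale argument \cite{kushner,prajna}, and approximation through polynomial convolution kernels goes back to Weierstrass and Landau.

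\medskip
\noindent\textbf{Notations.}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\overline\X$, $\partial\X$, $\X^c$ for closure, boundary and complement. The spatial gradient and Hessian of $v(x,t)$ are $\nabla v$ and $\nabla^2v$. A function is of class $C^{2,1}$ on a closed cylinder if $v,\partial_tv,\nabla v,\nabla^2v$ are continuous up to its boundary. We set $a\wedge b=\min\{a,b\}$ and $\inf\emptyset=\infty$.

\section{Preliminaries}

This section fixes the model and states the facts about SDEs that we use. With $W$ a standard $k$-dimensional Wiener process, the system is
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),
\end{equation}
and its spatial generator is $Lv=b^\top\nabla v+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2v)$.

\begin{assumption}\label{a:coef}
The maps $b:\R^n\to\R^n$ and $\sigma:\R^n\to\R^{n\times k}$ are locally Lipschitz.
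\end{assumption}

\begin{assumption}\label{a:sets}
The safe set $\X\subset\R^n$ is open and bounded, and the initial set $\X_0\subset\X$ is compact.
\end{assumption}

Let $X_x$ be the maximal strong solution started at $x$. All these solutions are driven by the same $W$. For a horizon $T\in(0,\infty)$, put
\[
\tau_\X(x)=\inf\{s\ge0\mid X_x(s)\notin\X\},\qquad \Pe(x)=\PP(\tau_\X(x)\le T).
\]

\begin{problem}
For a given $\epsilon\in(0,1)$, certify that $\Pe(x)\le\epsilon$ for all $x\in\X_0$.
\end{problem}

Multiply $b$ and $\sigma$ by a smooth compactly supported function equal to $1$ near $\overline\X$. This does not change $L$ on $\overline\X$ and, by pathwise uniqueness, does not change $\Pe$. In Proposition~\ref{p:sde}, Section~\ref{s:barrier} and Appendix~A we therefore assume, without loss of generality, that $b$ and $\sigma$ are bounded and that for some $\Lambda\ge0$,
\begin{equation}\label{lip}
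\|b(x)-b(y)\|^2+\|\sigma(x)-\sigma(y)\|_F^2\le\Lambda\|x-y\|^2,\qquad x,y\in\R^n.
\end{equation}
The following facts are standard; see \cite[Chapters~5 and~8]{legall}.

\begin{proposition}\label{p:sde}
Each $X_x$ exists for all time and has continuous paths. Moreover:
\begin{enumerate}
\item[(i)] \emph{(Markov property.)} If $A$ is a Borel set of continuous paths, then $g(y)=\PP(X_y\in A)$ is Borel, and $\E\,g(X_y(s))=\PP(X_y(s+\cdot)\in A)$ for $s\ge0$.
\item[(ii)] \emph{(It\^o's formula in mean.)} If $f\in C^{2,1}(\R^n\times[t-s,t])$ and $f,\partial_tf,\nabla f,\nabla^2f$ are bounded, then for each stopping time $\tau\le s$,
\begin{equation}\label{dynkin}
\E f(X_x(\tau),t-\tau)=f(x,t)-\E\int_0^\tau(\partial_tf-Lf)(X_x(u),t-u)\,du.
\end{equation}
\end{enumerate}
\end{proposition}

\section{Barrier-like Conditions}\label{s:barrier}

We first list the properties of $w_h$, then state an approximation lemma, and finally prove the main theorem. Assumptions~\ref{a:coef} and~\ref{a:sets} are in force throughout. The three lemmas are proved in Appendix~A.

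\subsection{An Envelope of Exit Probabilities}

Set $c=1+2\Lambda$. The only estimate we need compares one solution with a translate of another.

\begin{lemma}[Translated solutions]\label{l:couple}
For $x,y,z\in\R^n$, $h\ge\|z\|$ and $s\ge0$,
\[
\E\|X_x(s)+z-X_y(s)\|^2+h^2\le e^{cs}\bigl(\|x+z-y\|^2+h^2\bigr).
\]
\end{lemma}

Let $d(x)=\operatorname{dist}(x,\X^c)$. For $r>0$, $y\in\R^n$ and $t\in\R$, define
\[
\tau_r(y)=\inf\{s\ge0\mid d(X_y(s))\le r\},\qquad p_r(y,t)=\PP(\tau_r(y)\le t).
\]
As $r\downarrow0$, the times $\tau_r(y)$ increase to a limit $\tau^*\le\tau_\X(y)$. If $\tau^*$ is finite, then $d(X_y(\tau^*))=0$ by continuity, so $X_y(\tau^*)$ lies in the closed set $\X^c$. Hence
\begin{equation}\label{limit}
\tau_r(y)\uparrow\tau_\X(y),\quad\text{and therefore}\quad p_r(y,T)\downarrow\Pe(y),\qquad\text{as }r\downarrow0.
\end{equation}
For $h>0$ and $(x,t)\in\R^{n+1}$, define
\begin{equation}\label{env}
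w_h(x,t)=\inf_{y\in\R^n,\ r>0}\Bigl\{p_r(y,t)+\frac{2e^{ct}}{r^2}\bigl(\|x-y\|^2+h^2\bigr)\Bigr\}.
\end{equation}

\begin{lemma}[Properties of the envelope]\label{l:env}\leavevmode
\begin{enumerate}
\item[(a)] $w_h$ is upper semicontinuous on $\R^{n+1}$, hence Borel, and $0\le w_h\le1$.
\item[(b)] $w_h$ is nondecreasing in $h$, and $\lim_{h\downarrow0}w_h(x,T)\le\Pe(x)$ for every $x$.
\item[(c)] $w_h(x,t)=1$ whenever $d(x)\le h$ and $t\ge0$.
\item[(d)] For $(x,t)\in\R^{n+1}$, $\|z\|\le h$ and $s\ge0$,
\[
\E\,w_h(X_x(s)+z,\,t-s)\le w_h(x+z,\,t).
\]
\end{enumerate}
\end{lemma}

\subsection{Polynomial Approximation of Convolutions}

The function that we have to approximate is a convolution with a product kernel. It is enough to approximate the one-dimensional factor of the kernel.

\begin{lemma}[Polynomial approximation]\label{l:poly}
Let $w:\R^m\to\R$ be bounded and Borel, let $\varphi\in C_c^\infty(\R)$, and put
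\[
\rho(\zeta)=\prod_{i=1}^m\varphi(\zeta_i),\qquad f(\xi)=\int_{\R^m}w(\xi+\zeta)\rho(\zeta)\,d\zeta.
\]
Then $f$ is smooth, and $f$ and each of its derivatives are bounded. For every compact $K\subset\R^m$ there are polynomials $q_j$ such that $\partial^\beta q_j\to\partial^\beta f$ uniformly on $K$ for all $|\beta|\le2$.
\end{lemma}

\subsection{Sufficient and Necessary Barrier-like Conditions}

The next statement is \cite[Theorem~1]{xue} with the hypotheses of uniform ellipticity and $C^{2+\gamma}$ boundary removed.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:coef} and~\ref{a:sets} hold, and let $T\in(0,\infty)$ and $\epsilon\in(0,1)$.

\smallskip\noindent\textbf{(i) Sufficiency.} Suppose $v\in C^{2,1}(\overline\X\times[0,T])$ satisfies
\begin{equation}\label{barrier}
\begin{cases}
\partial_tv-Lv\ge0&\text{on }\overline\X\times[0,T],\\
v\ge1&\text{on }\partial\X\times[0,T],\\
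v(\cdot,0)\ge0&\text{on }\overline\X,\\
v(\cdot,T)\le\epsilon&\text{on }\X_0.
\end{cases}
\end{equation}
Then $\Pe\le\epsilon$ on $\X_0$.

\smallskip\noindent\textbf{(ii) Necessity.} Suppose $\Pe(x)<\epsilon$ for every $x\in\X_0$. Then some polynomial $v\in\R[x,t]$ satisfies all four inequalities in \eqref{barrier} strictly.
\end{theorem}

\begin{proof}
\textbf{Part (i).} Fix $x\in\X_0$ and $0<r<d(x)$. Up to time $\tau_r=\tau_r(x)$, the solution stays in the compact subset $\{d\ge r\}$ of $\X$. Multiply $v$ by a function in $C_c^\infty(\X)$ equal to $1$ near that subset, and apply \eqref{dynkin} to the product. This gives
\[
\E\,v\bigl(X_x(\tau_r\wedge T),\,T-(\tau_r\wedge T)\bigr)\le v(x,T)\le\epsilon.
\]
By \eqref{limit} and bounded convergence, the same holds with $\tau_\X$ in place of $\tau_r$. The random variable on the left is then at least $1$ on $\{\tau_\X\le T\}$, and it equals $v(X_x(T),0)\ge0$ otherwise. Hence $\Pe(x)\le\epsilon$.

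\medskip\noindent\textbf{Part (ii).}
\emph{Step 1: Choice of scales.}
By Lemma~\ref{l:env}(a,b), the sets $\{w_h<\epsilon\}\subset\R^{n+1}$ are open, grow as $h\downarrow0$, and cover the compact set $\X_0\times\{T\}$. So one of them contains it. Fix that $h$, and choose $0<\delta\le h/\sqrt n$ so small that
\begin{equation}\label{nbhd}
w_h<\epsilon\quad\text{on }(\X_0\times\{T\})+[0,\delta]^{n+1}.
\end{equation}

\emph{Step 2: A smooth barrier.}
Let $\varphi$ be a smooth probability density supported in $[0,\delta]$, let $\rho$ be the product kernel of Lemma~\ref{l:poly} with $m=n+1$, and set
\[
f(x,t)=\int w_h(x+z,t+\theta)\,\rho(z,\theta)\,dz\,d\theta.
\]
On the support of $\rho$ we have $\|z\|\le h$ and $\theta\ge0$. Thus Lemma~\ref{l:env}(a,c) and \eqref{nbhd} give
\begin{equation}\label{values}
f\ge0,\qquad f=1\ \text{ on }\partial\X\times[0,T],\qquad f(\cdot,T)<\epsilon\ \text{ on }\X_0.
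\end{equation}
Apply Lemma~\ref{l:env}(d) at time $t+\theta$ and integrate against $\rho$. By Fubini's theorem, $\E f(X_x(s),t-s)\le f(x,t)$. By \eqref{dynkin}, this says that
\[
\frac1s\,\E\int_0^s(\partial_tf-Lf)(X_x(u),t-u)\,du\ge0,\qquad s>0.
\]
The function $\partial_tf-Lf$ is bounded and continuous. Letting $s\downarrow0$ gives $\partial_tf-Lf\ge0$ everywhere.

\emph{Step 3: A strict polynomial barrier.}
By \eqref{values} and compactness, there is $\eta>0$ with $f(\cdot,T)+\eta(2+T)\le\epsilon$ on $\X_0$. Since $b$ and $\sigma$ are bounded, Lemma~\ref{l:poly} gives a polynomial $q$ with
\[
|q-f|<\eta\quad\text{and}\quad|(\partial_t-L)(q-f)|<\eta\qquad\text{on }\overline\X\times[0,T].
\]
Put $v=q+\eta(1+t)$. On $\overline\X\times[0,T]$ we then have $\partial_tv-Lv>0$ and $f<v<f+\eta(2+T)$. By \eqref{values} and the choice of $\eta$, all four inequalities in \eqref{barrier} hold strictly.
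\end{proof}

\begin{remark}
The proof does not use continuity of the exit probability, which can fail for degenerate noise (Example~\ref{e:shift}). Uniformity over $\X_0$ comes from the upper semicontinuity of $w_h$, which is read off from \eqref{env}.
\end{remark}

\section{Semidefinite Programming Computation}

The passage from Theorem~\ref{t:main} to SOS programs is the one in \cite[Section~4]{xue}. We record it under the weaker hypotheses. Here $b$ and $\sigma$ are the original coefficients, without the cutoff.

\begin{assumption}\label{a:poly}
The entries of $b$ and $\sigma$ are polynomials. Each of $\overline\X$, $\partial\X$ and $\X_0$ is the set on which a given finite list of polynomials is nonnegative.
\end{assumption}

Choose $R>0$ with $\|x\|^2\le R$ on $\overline\X$, and append $R-\|x\|^2$ to the three lists. Let $G_I$ and $G_T$ be the resulting lists for $\overline\X$ and $\X_0$. Let $G_D,G_B\subset\R[x,t]$ be those for $\overline\X$ and $\partial\X$, with $t(T-t)$ and $T^2-t^2$ also appended. For a list $G$, let $\mathcal M(G)$ consist of the polynomials $s_0+\sum_{g\in G}s_gg$ in which $s_0$ and all $s_g$ are sums of squares. The SOS program asks for $v\in\R[x,t]$ with
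\begin{equation}\label{sos}
\begin{aligned}
\partial_tv-Lv&\in\mathcal M(G_D),&\qquad v-1&\in\mathcal M(G_B),\\
v(\cdot,0)&\in\mathcal M(G_I),&\epsilon-v(\cdot,T)&\in\mathcal M(G_T).
\end{aligned}
\end{equation}
Once the degrees are bounded, this is a semidefinite program.

\begin{theorem}[Putinar \cite{putinar}]\label{t:putinar}
Let $G\subset\R[\xi]$ be finite, and suppose $N-\|\xi\|^2\in\mathcal M(G)$ for some $N>0$. Then $\mathcal M(G)$ contains every polynomial that is strictly positive on $\{\xi\mid g(\xi)\ge0\text{ for all }g\in G\}$.
\end{theorem}

\begin{corollary}[Soundness and completeness]\label{c:sos}
Let Assumptions~\ref{a:coef}--\ref{a:poly} hold. If \eqref{sos} is feasible, then $\Pe\le\epsilon$ on $\X_0$. If $\Pe<\epsilon$ on $\X_0$, then \eqref{sos} is feasible at some finite degree.
\end{corollary}

\begin{proof}
Members of $\mathcal M(G)$ are nonnegative on the set defined by $G$. So \eqref{sos} implies \eqref{barrier}, and Theorem~\ref{t:main}(i) applies. For the converse, take $v$ from Theorem~\ref{t:main}(ii). The modules in the variables $(x,t)$ contain $R+T^2-\|x\|^2-t^2$, and those in $x$ contain $R-\|x\|^2$. Theorem~\ref{t:putinar} gives the four memberships.
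\end{proof}

\section{Illustrative Examples}

The first example shows why the infimum in \eqref{env} is taken before mollifying. The second is a system that the weaker hypotheses admit.

\begin{example}\label{e:shift}
Take $dX=X\,dt$ and $\X=(-1,1)$. The probability of exit by time $t\ge0$ is the discontinuous function $p(x,t)=\mathbf 1\{|x|\ge e^{-t}\}$. Fix a small $z<0$ and $0<s<t$. Then
\[
X_x(s)+z=(x+z)e^s+|z|(e^s-1).
\]
If $x+z$ is slightly below $e^{-t}$, then $p(x+z,t)=0$ but $p(X_x(s)+z,t-s)=1$. So Lemma~\ref{l:env}(d) fails for the exit probability itself, even for arbitrarily small translations.
\end{example}

\begin{example}
Take the randomly forced oscillator $dX_1=X_2\,dt$, $dX_2=-X_1\,dt+dW$ on the square $\X=(-1,1)^2$. The matrix $\sigma\sigma^\top=\operatorname{diag}(0,1)$ is singular and the boundary has corners, so both additional hypotheses of \cite{xue} fail. The list $1-x_1^2,\ 1-x_2^2$ describes $\overline\X$, and appending $-(1-x_1^2)(1-x_2^2)$ describes $\partial\X$. Corollary~\ref{c:sos} applies with any closed disk $\X_0\subset\X$.
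\end{example}

\section{Conclusion}

For a locally Lipschitz SDE on a bounded open set, a finite-horizon exit bound that holds strictly on a compact initial set has a strict polynomial barrier certificate. We obtained one by mollifying the envelope \eqref{env}, whose small translates are nonincreasing in mean because of the Markov property and one Gronwall estimate. This replaces the parabolic regularity theory in \cite{xue} and removes the two hypotheses that it required. As in \cite{xue}, no bound on the degree of the certificate is claimed.

\begin{thebibliography}{99}
\bibitem{xue} B.~Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888, 2026.
\bibitem{kushner} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.
\bibitem{prajna} S.~Prajna, A.~Jadbabaie and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control} 52(8):1415--1428, 2007.
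\bibitem{hjv} D.~Henrion, M.~Junca and M.~Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009, 2021.
\bibitem{xuera} B.~Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981, 2026.
\bibitem{miller} J.~Miller, M.~Tacchi, D.~Henrion and M.~Sznaier. Unsafe probabilities and risk contours for stochastic processes using convex optimization. arXiv:2401.00815, 2024.
\bibitem{cho} M.~J. Cho and R.~H. Stockbridge. Linear programming formulation for optimal stopping problems. \emph{SIAM J. Control Optim.} 40(6):1965--1982, 2002.
\bibitem{kordabad} A.~Bahari Kordabad, R.~Majumdar, M.~H. Mamduhi and S.~Soudjani. Complete certificates for temporal specifications on stochastic differential equations. arXiv:2611.41713, 2026.
\bibitem{krylov} N.~V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117:1--16, 2000.
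\bibitem{bouchard} B.~Bouchard and M.~Nutz. Stochastic target games and dynamic programming via regularized viscosity solutions. arXiv:1307.5606, version of 2015.
\bibitem{fleming} W.~H. Fleming and D.~Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.} 27(5):1136--1155, 1989.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55:257--266, 1986.
\bibitem{ishii} H.~Ishii. On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. \emph{Funkcial. Ekvac.} 38:101--120, 1995.
\bibitem{legall} J.-F. Le~Gall. \emph{Brownian Motion, Martingales, and Stochastic Calculus}. Springer, 2016.
\bibitem{putinar} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42(3):969--984, 1993.
\end{thebibliography}

\section*{Appendix A}

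\begin{proof}[Proof of Lemma~\ref{l:couple}]
Put $D=X_x+z-X_y$, $B=b(X_x)-b(X_y)$ and $S=\sigma(X_x)-\sigma(X_y)$, so that $dD=B\,ds+S\,dW$. By It\^o's formula and \eqref{lip}, the drift of $\|D\|^2$ is
\[
2D^\top B+\|S\|_F^2\le\|D\|^2+\|B\|^2+\|S\|_F^2\le\|D\|^2+\Lambda\|D-z\|^2\le c\,(\|D\|^2+h^2).
\]
Since $B$ and $S$ are bounded, $\psi(s)=\E\|D(s)\|^2+h^2$ is locally bounded, and the stochastic integral has mean zero. Hence $\psi(s)\le\psi(0)+c\int_0^s\psi(u)\,du$, and Gronwall's inequality gives $\psi(s)\le e^{cs}\psi(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:env}]
(a) For fixed $(y,r)$, the function $t\mapsto\PP(\tau_r(y)\le t)$ is nondecreasing and right-continuous, hence upper semicontinuous. So $w_h$ is an infimum of upper semicontinuous functions of $(x,t)$, and is itself upper semicontinuous. It is nonnegative, and letting $r\to\infty$ in \eqref{env} gives $w_h\le1$.

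(b) Monotonicity is clear from \eqref{env}. Taking $y=x$ gives $\lim_{h\downarrow0}w_h(x,T)\le p_r(x,T)$ for every $r>0$. Now use \eqref{limit}.

(c) Let $d(x)\le h$ and $t\ge0$, and take any $(y,r)$. If $d(y)\le r$, the first term in \eqref{env} equals $1$. Otherwise $r<d(y)\le\|x-y\|+h$, so $r^2<2(\|x-y\|^2+h^2)$ and the second term exceeds $1$. Thus $w_h(x,t)\ge1$, and (a) gives equality.

(d) Fix $(y,r)$. For each sample path, the pair $(X_y(s),r)$ is admissible in \eqref{env}, so
\[
w_h(X_x(s)+z,t-s)\le p_r(X_y(s),t-s)+\frac{2e^{c(t-s)}}{r^2}\bigl(\|X_x(s)+z-X_y(s)\|^2+h^2\bigr).
\]
If $s>t$, the first term on the right is zero. If $s\le t$, the Markov property shows that its mean is the probability that $X_y$ visits the closed set $\{d\le r\}$ during $[s,t]$. In both cases the mean is at most $p_r(y,t)$. Applying Lemma~\ref{l:couple} to the second term, we get
\[
\E\,w_h(X_x(s)+z,t-s)\le p_r(y,t)+\frac{2e^{ct}}{r^2}\bigl(\|x+z-y\|^2+h^2\bigr).
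\]
The infimum of the right side over $(y,r)$ is $w_h(x+z,t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:poly}]
Write $f(\xi)=\int w(\zeta)\rho(\zeta-\xi)\,d\zeta$. Differentiation under the integral gives
\[
\partial^\beta f(\xi)=(-1)^{|\beta|}\int w(\zeta)\,(\partial^\beta\rho)(\zeta-\xi)\,d\zeta,
\]
which proves the first claim. For $\xi\in K$, the integrand vanishes outside the compact set $K'=K+\operatorname{supp}\rho$. Choose $M>0$ with $K'-K\subset[-M,M]^m$. Approximate $\varphi''$ uniformly on $[-M,M]$ by polynomials, using the Weierstrass theorem, and integrate twice with the initial values $\varphi'(0)$ and $\varphi(0)$. This gives polynomials $\varphi_j\to\varphi$ in $C^2([-M,M])$. Then $\rho_j(\zeta)=\prod_i\varphi_j(\zeta_i)$ converges to $\rho$ in $C^2([-M,M]^m)$. The functions
\[
q_j(\xi)=\int_{K'}w(\zeta)\,\rho_j(\zeta-\xi)\,d\zeta
\]
are polynomials in $\xi$, and for $|\beta|\le2$,
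\[
\sup_K|\partial^\beta(q_j-f)|\le\operatorname{vol}(K')\,\sup|w|\sup_{[-M,M]^m}|\partial^\beta(\rho_j-\rho)|\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
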